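# Transposition tables for imperfect information games

Claude

*Autonomous unpublished manuscript*

In a game of perfect information, move sequences that reach the same position can be merged. With private signals this fails, because the moves themselves carry information. We show that a bounded number of table entries per position restores the technique, up to an arbitrarily small error. Consider a two-player zero-sum game with observable actions and payoffs in $[0,1]$. Suppose that signals are dealt independently of the actions, each player has at most $n$ signal sequences, and each round has at most $m$ public positions. We prove that each player has an $\epsilon$-optimal strategy that keeps only $m\cdot\mathrm{poly}(n/\epsilon)$ bits besides the round, the position, and her own signals. This bound is *independent of the number of rounds* and of the number of actions, and the rules may change in every round. For fixed $m$, $n$ and $\epsilon$, our algorithm, *TableSolve*, finds such strategies in time nearly linear in the number of rounds, whereas the game tree can grow exponentially. Conversely, for a small constant $\epsilon$, $\Omega(n)$ bits can be necessary when $m=2$, and $\Omega(\sqrt m)$ bits can be necessary when $n=2$.

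Categories and Subject Descriptors: I.2 [**Artificial Intelligence**]; F.2 [**Analysis of Algorithms and Problem Complexity**]

General Terms: Algorithms, Economics, Theory

Additional Key Words and Phrases: Abstraction, bounded memory, martingales, transposition tables, zero-sum games

## 1. INTRODUCTION

A game tree can be large for two reasons: nature can deal many signals, and the players can make many sequences of moves. *GameShrink* [Gilpin and Sandholm 2007] addresses the first by merging signals. It leaves the move sequences intact, so the abstracted game, and its sequence-form linear program [von Stengel 1996], can still be exponential in the number of rounds.

With perfect information, the second problem has a standard remedy. Many sequences lead to the same position, and a *transposition table* stores one entry for all of them. Gilpin and Sandholm close their paper by noting that their method misses transpositions, and they suggest combining it with such tables.

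The obstacle is that two sequences reaching the same position can say very different things about a player's cards. An exact summary of the history is known. It consists of the likelihoods of the player's own signals, together with a payoff guarantee against each signal of the opponent. However, this summary is a real vector. Rounding it introduces an error in every round, so the usual analysis needs a table that grows with the length of the game. This paper shows that the growth can be avoided altogether.

### 1.1 Our approach

We introduce *position games* (Section 2). These are two-player zero-sum games with observable actions, payoffs in $[0,1]$, and signals dealt independently of the actions. Their public histories are merged into a layered graph, whose *width* is the largest number of nonterminal positions in a round. Our main result is the following.

**Theorem 4.1 (abridged).** *In every position game of width $m$ with at most $n$ signal sequences per player, each player has an $\epsilon$-optimal strategy with $M\le 2^{m(n/\epsilon)^{O(1)}}$ table entries per position. For a game with $r$ rounds, it can be computed in time $r\cdot\mathrm{poly}(M,L,\log r)$, where $L$ bounds the description length of one round and of the signal distribution.*

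Unbiased rounding is harmless if the summary travels a bounded expected distance during play. We therefore tax its movement and prove that a small enough tax hardly changes the value, however long the game is (Section 3).

To do so, we raise the tax continuously and study optimal play at each level. The summary and its marginal value form a joint martingale, and the tax makes their increments positively correlated. Concavity pushes the other way: among histories at the same position, the two are negatively related, up to a small error. Our key lemma shows that, with only $m$ positions per round, small steps can then create very little correlation. This bounds the loss caused by the tax.

Section 4 gives the algorithm. Section 5 shows that the table must be exponential in a power of each of $m$ and $n$.

### 1.2 Applications

The theorem concerns long interactions that have a compact public state and a fixed supply of private information. Examples are card games with fixed stacks and many opportunities to bet, and pursuit on a fixed map with a secret destination. It also covers finite-horizon stochastic games with incomplete information on both sides, with arbitrary stage weights (Section 4.1). No ordering of the signals is needed.

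## 2. POSITION GAMES

*Definition 2.1.* A *position game* consists of the following.

1. There are disjoint finite sets $V_1=\{v_1\},V_2,\dots,V_r$ of *positions* and $T_1,\dots,T_r$ of *endings*. Put $V_{r+1}=\emptyset$. The *width* is $\max_t|V_t|$.
2. At $v\in V_t$ the players simultaneously choose actions $a$ and $b$ from finite sets $A(v)$ and $B(v)$. A successor $v'\in V_{t+1}\cup T_t$ is drawn from $P(\cdot\mid v,a,b)$. Both players observe $(a,b,v')$.
3. There are $S$ *deals*, just before rounds $1=t_1<\dots<t_S\le r$. In deal $k$, player 1 learns $\theta^k\in\Theta^k$ and player 2 learns $\phi^k\in\Phi^k$. The complete sequences have an arbitrary joint distribution $\pi$ on the finite set $\Theta\times\Phi$, where $\Theta=\prod_k\Theta^k$ and $\Phi=\prod_k\Phi^k$. We write $n=\max\{|\Theta|,|\Phi|\}$.
4. At ending $e$, player 2 pays player 1 the amount $u(e,\bar\theta,\bar\phi)\in[0,1]$, where $\bar\theta$ and $\bar\phi$ are the complete sequences.

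Items 1 and 2 form the *position graph*. Deleting trivial deals, we may assume $S\le 2n$. *Phase $k$* consists of the rounds between deal $k$ and the next deal or the end. The game is finite and has perfect recall, so it has a value, $\mathrm{val}$, and optimal behavior strategies. A strategy is *$\epsilon$-optimal* if it guarantees the value to within $\epsilon$ against every strategy of the opponent.

### 2.1 Ordered games modeled as position games

Every two-player zero-sum game with ordered signals [Gilpin and Sandholm 2007] is a position game after rescaling its payoffs. Make each move a round, give the idle player a single action, and insert waiting rounds to align the deals. Include each public card in both players' signals. Histories in the same round may then be merged whenever their continuations have the same rules and the same payoffs as functions of the signals.

### 2.2 Tables

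*Definition 2.2.* A strategy *has $M$ entries* if the player maintains an element of a set of size $M$, called the current entry, as follows. Her action is drawn from a distribution that depends only on the position, her signals so far, and the entry. Her next entry is drawn from a distribution that depends only on these and on $(a,b,v')$.

The position determines the round, so the player has a clock. A classical transposition table is the case $M=1$. The opponent's memory is never restricted.

## 3. LENGTH-INDEPENDENT DISCRETIZATION

### 3.1 Label games

In this section we set the signals aside and study a game in which player 1 steers a vector, called the *label*. Fix a position graph, which may have several positions in its first round. Labels have at most $d$ coordinates, each designated *early* or *late*. We write $|\cdot|$ for the Euclidean norm.

*Definition 3.1.* A *plan* at position $v$ and label $z$ is a finite set of *messages* $i$, with probabilities $\alpha_i>0$, actions $a_i$, and a new label $z_{i,b,v'}$ for each $b$ and each $v'$ with $P(v'\mid v,a_i,b)>0$. Let $\mathbb E_b$ denote expectation over $i\sim\alpha$ and $v'\sim P(\cdot\mid v,a_i,b)$, and write $z'=z_{i,b,v'}$. We require that

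1. the early coordinates of $z'$ depend only on $i$, and
2. $\mathbb E_b z'=z$ for every $b$.

Given a set $X$ of labels and terminal payoffs $f_e$, define, for $z\in X$,
$$U_X(e,z)=f_e(z),\qquad U_X(v,z)=\sup\ \min_b\ \mathbb E_b\,U_X(v',z'),$$
where the supremum is over plans with labels in $X$. Let $C$ be the unit cube. When $1/\delta$ is an integer, let $C_\delta$ consist of the points of $C$ whose coordinates are multiples of $\delta$.

**Theorem 3.2.** *For all $m,d\ge1$ and $\epsilon\in(0,1/2)$ there is $\delta_0>0$, with $\log(1/\delta_0)\le m(d/\epsilon)^{O(1)}$, for which the following holds. Let the graph have width at most $m$, and let each $f_e:C\to[-d,0]$ be 1-Lipschitz for $\|\cdot\|_1$. If $\delta\le\delta_0$ and $1/\delta$ is an integer, then*
$$U_{C_\delta}(v,\hat z)\ \ge\ U_C(v,z)-\|z-\hat z\|_1-\epsilon\qquad\text{for all } v,\ z\in C,\ \hat z\in C_\delta .$$

### 3.2 Martingales of bounded width

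Consider a finite tree with transition probabilities, whose nodes $h$ carry a martingale $Z_h=(z_h,\zeta_h)$. The two components have the same dimension, at most $d$. Let $\Delta$ denote the increment from a node to its random child, and put $Q(z,\zeta)=z\cdot\zeta$. Sums inside expectations run along the random path.

**Lemma 3.3.** *Let $\omega\in(0,1/2]$, $J=\lceil m/\omega^3\rceil$, $\gamma=(\omega/2)^{2J+1}$, and $\Lambda\ge1$. Suppose that:*

(a) *$\mathbb E\sum|\Delta|^2\le\Lambda$.*

(b) *The internal nodes at each depth can be colored with $m$ colors so that nodes $h,g$ of the same color with $|Z_h-Z_g|\le2$ satisfy $Q(Z_h-Z_g)\le\gamma$.*

(c) *For each internal node $h$ and each $\ell\ge\gamma$,*
$$\mathbb E\big[Q(\Delta)1_{|\Delta|>\ell}\mid h\big]\le 5d\ell\,\mathbb E\big[|\Delta|1_{|\Delta|>\ell}\mid h\big].$$

*Then $\mathbb E\sum Q(\Delta)\le c_0d\omega\Lambda$, where $c_0$ is an absolute constant.*

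PROOF. We use the scales $\rho_j=(\omega/2)^j$ for $j=1,\dots,J$. Call two internal nodes $h,g$ at the same depth *$\rho$-companions* if $|Z_h-Z_g|<\rho$ and $Q(Z_h-Z_g)>\omega\rho^2/2$.

*Step 1: a node has companions at no more than $m$ scales.* Let $g_j,g_k$ be companions of $h$ at scales $\rho_j>\rho_k$, and put $D_j=Z_h-Z_{g_j}$ and $D_k=Z_h-Z_{g_k}$. Since $\rho_k\le\omega\rho_j/2$,
$$Q(D_j-D_k)\ge Q(D_j)+Q(D_k)-|D_j||D_k|>\omega\rho_k^2/2\ge\gamma .$$
By (b), $g_j$ and $g_k$ have different colors.

*Step 2: a pair of paths.* Fix a scale $\rho$, and put $q=\omega\rho^2$ and $\ell=\omega\rho/16\ge\gamma$. Start two walkers $h,g$ at the root. In each step they move independently. Afterwards, reset $g$ to the new $h$ if

- either increment was longer than $\ell$,
- either walker has entered a leaf, or
- $|Z_h-Z_g|\ge\rho$.

Once $h$ is at a leaf, both stay there. The reset condition is symmetric, and a reset puts the pair on the diagonal. By induction, the law of $(h,g)$ is symmetric at each time. Thus each walker, at each time, has the law of the original path. The difference $D=Z_h-Z_g$ starts and ends at zero and always satisfies $|D|<\rho$.

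For internal $h$, let $p_h$ be the probability that its child is a leaf, and define
$$c_h=\mathbb E[Q(\Delta)\mid h],\qquad \nu_h=\mathbb E[|\Delta|^2\mid h],\qquad \lambda_h=\mathbb E[|\Delta|1_{|\Delta|>\ell}\mid h].$$
Let $Y=\Delta1_{|\Delta|\le\ell}$ be the truncated increment of $h$, and let $Y'$ be that of $g$. Conditional on the current pair, the martingale property and (c) give
$$|\mathbb EY|\le\lambda_h,\qquad \Pr(|\Delta|>\ell)\le\lambda_h/\ell,\qquad \mathbb EQ(Y)\ge c_h-5d\ell\lambda_h. \tag{1}$$
By independence, $\mathbb EQ(Y-Y')\ge\mathbb EQ(Y)+\mathbb EQ(Y')-\ell\lambda_h$.

*Step 3: a potential.* Put
$$\psi(D)=(Q(D)-q)_+^2/q,\qquad \Psi(D)=Q(D)-\psi(D)-2\omega|D|^2 .$$
We have $\Psi(D)\le 5q/4-2\omega|D|^2$. Hence $\Psi\le2q$ everywhere, and $\Psi\le0$ when $|D|\ge\rho$. Let $D^*=D+Y-Y'$. The next value of $\Psi$ is therefore at least $\Psi(D^*)$, except that it may be smaller by $2q$ when a walker makes a long jump or enters a leaf.

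On the ball of radius $2\rho$ we have $|\nabla\Psi|=O(\rho/\omega)$, and $\nabla\psi$ is $(12/\omega)$-Lipschitz. Let $\chi$ be the indicator of $Q(D)>q/2$. If $\chi=0$, then $Q(D^*)\le q/2+2\rho\ell+2\ell^2<q$, so $\psi$ makes no contribution. Taylor's formula gives
$$\Psi(D^*)-\Psi(D)\ge\nabla\Psi(D)\cdot(Y-Y')+Q(Y-Y')-(2\omega+6\chi/\omega)|Y-Y'|^2 .$$
Using (1), the expected change of $\Psi$ in one step is at least
$$(c_h+c_g)-O(d\rho/\omega)(\lambda_h+\lambda_g)-(4\omega+12\chi/\omega)(\nu_h+\nu_g)-2q(p_h+p_g).$$
If $\chi=1$, then $h$ and $g$ are $\rho$-companions. The changes of $\Psi$ sum to zero, the two walkers have the same law, and $\mathbb E\sum p_h=1$. Consequently
$$\mathbb E\sum c_h\le 2q+4\omega\Lambda+O(d\rho/\omega)\,\mathbb E\sum\lambda_h+\frac{12}{\omega}\,\mathbb E\sum\nu_h1_{\{h\text{ has a }\rho\text{-companion}\}}. \tag{2}$$

*Step 4: averaging over scales.* The scales with $\omega\rho_j/16<|\Delta|$ sum to at most $32|\Delta|/\omega$. So the third terms of (2), over all $J$ scales, sum to $O(d\Lambda/\omega^2)$. By Step 1, the fourth terms sum to at most $12m\Lambda/\omega$. Dividing by $J\ge m/\omega^3$ proves the lemma. □

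### 3.3 Proof of Theorem 3.2

Fix a position $v_0$ and a label $z_0\in C$. Set
$$\eta=\frac{\epsilon}{9d},\qquad \Lambda=\frac{44d}{\eta},\qquad s_0=\frac\eta\Lambda,\qquad s_1=\frac d\eta .$$
Choose $\omega\le1/2$ with $c_0d\omega\Lambda\ln(s_1/s_0)\le\eta$ and $1/\omega=(d/\epsilon)^{O(1)}$. Take $\gamma$ from Lemma 3.3, and set $\kappa=\gamma\eta/(16d)$ and $\delta_0=\kappa\eta/(2d)$. This $\delta_0$ has the stated size.

We define a taxed game in which labels are unrestricted. It has three ingredients.

*Terminal payoffs.* Let $[z]$ be the nearest point to $z$ in $C$, and let $\mathrm{dist}(z)=\|z-[z]\|_1$. The extension $\hat f_e(z)=f_e([z])-2\,\mathrm{dist}(z)$ is nonpositive and 2-Lipschitz for $\|\cdot\|_1$. Mollify it to a smooth $\tilde f_e\le0$ with $|\tilde f_e-\hat f_e|\le\eta$ and $\|\nabla\tilde f_e\|_\infty\le2$. Put $F_e(z)=\tilde f_e(z)-\eta|z|^2$.

*The tax.* For $s\ge0$, let
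$$H_s(y)=\max_{\|\mu\|_\infty\le\kappa}\big(\mu\cdot y-s|\mu|^2/2\big).$$
This function is convex, nonnegative, and $\kappa$-Lipschitz for $\|\cdot\|_1$, and $H_0(y)=\kappa\|y\|_1$. For $s>0$ it is continuously differentiable in $(y,s)$. Its gradient $\mu$ in $y$ is $y/s$ clipped coordinatewise to $[-\kappa,\kappa]$, and
$$\partial_sH_s(y)=-|\mu|^2/2,\qquad \mu\cdot y\ge s|\mu|^2,\qquad H_s(y)\le|y|^2/(2s). \tag{3}$$

*A smooth minimum.* Let $\operatorname{smin}_b c_b=-\beta^{-1}\ln\sum_be^{-\beta c_b}$. Take $\beta$ so large that, at every position, this lies between $\min_bc_b-\eta/r$ and $\min_bc_b$. It is smooth and concave, and its partial derivatives are positive and sum to one. No estimate below depends on $\beta$.

Define $W_s(e,z)=F_e(z)$ and
$$W_s(v,z)=\sup\ \operatorname{smin}_b\ \mathbb E_b\big[W_s(v',z')-H_s(z'-\xi_b)\big], \tag{4}$$
where the supremum is over all plans and all vectors $\xi_b$, called *centers*.

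**Claim 3.4.** *The supremum in (4) is attained.*

PROOF. By induction, $W_s(v,z)+\eta|z|^2$ is finite, nonpositive, and 2-Lipschitz for $\|\cdot\|_1$. Nonpositivity follows from Jensen's inequality. The Lipschitz bound follows by translating a plan and its centers, which changes $\mathbb E_b|z'|^2$ and $|z|^2$ by the same amount.

With the centers fixed, the constraints and the $|B(v)|$ expectations in (4) are linear in $\alpha$. By Carathéodory's theorem, a bounded number of messages suffices. Take a maximizing sequence with fixed actions and convergent probabilities. The $b$th expectation is at most $-\eta\mathbb E_b|z'|^2-H_s(z-\xi_b)$. Hence the centers and all the quantities $\alpha_i|z_{i,b,v'}|^2$ are bounded.

A message with $\alpha_i\to0$ thus has $\alpha_iz_{i,b,v'}\to0$. It contributes a nonpositive payoff, so it can be dropped in the limit. The remaining labels and the centers converge along a subsequence. □

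Fix $s>0$, and unfold optimal plans from $(v_0,z_0)$ into a finite tree. Let player 2 choose $b$ with probability equal to the $b$th partial derivative of $\operatorname{smin}$ in (4). Each node $h$ has a label $z_h$, and each edge has a vector $\mu=\nabla H_s(z'-\xi_b)$. Put $\zeta_h=\nabla F_e(z_h)$ at leaves and $\zeta_h=\mathbb E[\zeta'\mid h]$ elsewhere. Then $Z=(z,\zeta)$ is a martingale, and
$$\|\zeta_h+2\eta z_h\|_\infty\le2. \tag{5}$$

Let $G_h(y,s')$ be the result of evaluating (4) on the subtree of $h$, without reoptimizing, after translating all labels and centers by $y$ and replacing $s$ by $s'$. If $h$ is at position $v$, then $G_h(y,s')\le W_{s'}(v,z_h+y)$, with equality at $(0,s)$. At that point the chain rule gives
$$\nabla_yG_h=\zeta_h,\qquad \partial_{s'}G_h=\tfrac12\,\mathbb E\Big[\sum_{\text{below }h}|\mu|^2\ \Big|\ h\Big]. \tag{6}$$

**Claim 3.5.** *Conditional on any internal node, the following hold.*

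(i) *$\mathbb E[\mu\mid b]=0$.*

(ii) *For an early coordinate $k$, $\mu_k=\mathbb E[\Delta\zeta_k\mid i]$.*

(iii) *For a late coordinate $k$, $\mu_k=\Delta\zeta_k-\mathbb E[\Delta\zeta_k\mid b]$.*

(iv) *$\mathbb E|\mu|^2\le\mathbb E|\Delta\zeta|^2$ and $s\,\mathbb E|\mu|^2\le\mathbb EQ(\Delta)$.*

PROOF. Part (i) is the first-order condition for $\xi_b$.

Call a perturbation $y'$ of the new labels *admissible* if its early coordinates depend only on $i$ and $\mathbb E_by'=0$ for all $b$. Translate the subtree of each child by a small multiple of its $y'$. Optimality and (6) give
$$\mathbb E[(\zeta'-\mu)\cdot y']=0. \tag{7}$$
For a late coordinate, (7) says that $\zeta'_k-\mu_k$ depends only on $b$. Together with (i), this proves (iii).

For an early coordinate, (7) says that $\mathbb E[\zeta'_k-\mu_k\mid i]$ is independent of $i$. By (i), it equals $\zeta_k$. It remains to see that $\mu_k$ does not depend on $b$. Each $\xi_{b,k}$ solves the same equation, $\sum_i\alpha_i\,\mathrm{clip}((z_{i,k}-\xi)/s)=0$. Every summand is nonincreasing in $\xi$, so all solutions give the same summands. This proves (ii).

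Parts (ii) and (iii) imply the first inequality of (iv). For the second, $y'=\Delta z$ is admissible, so (7), (i), and (3) give
$$\mathbb EQ(\Delta)=\mathbb E[\mu\cdot\Delta z]=\mathbb E[\mu\cdot(z'-\xi_b)]\ge s\,\mathbb E|\mu|^2. \qquad\square$$

**Claim 3.6.** *The martingale $Z$ satisfies the hypotheses of Lemma 3.3.*

PROOF. *Hypothesis (a).* Keeping the label constant shows that $W_s(v_0,z_0)\ge-4d$. On the other hand, $W_s(v_0,z_0)\le\mathbb EF_e(z_{\rm leaf})\le-\eta\mathbb E|z_{\rm leaf}|^2$. Thus $\mathbb E|z_{\rm leaf}|^2\le4d/\eta$, and (5) gives $\mathbb E|\zeta_{\rm leaf}|^2\le40d$. Hence $\mathbb E\sum|\Delta|^2\le\mathbb E|Z_{\rm leaf}|^2\le\Lambda$.

*Hypothesis (b).* We first bound the centers. Fix a node $h$, an action $b$, and a coordinate $k$. By (5) and Claim 3.5(ii) or (iii), the values of $2\eta z'_k$ differ by at most $4+2\kappa\le6$. Their mean $z_{h,k}$ lies between the smallest and largest $z'_k$. By Claim 3.5(i), so does $\xi_{b,k}$. Therefore $\|\xi_b-z_h\|_\infty\le3/\eta$.

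Color the nodes by position, and let $h,g$ both be at $v$. For small $\tau>0$, put $y=\tau(z_h-z_g)/(1-\tau)$. With probability $\tau$ use the plan of $g$, and otherwise use the plan of $h$ translated by $y$. This mixture is a plan at $(v,z_h)$. Give it the translated centers of $h$. By concavity of $\operatorname{smin}$,
$$W_s(v,z_h)\ge(1-\tau)G_h(y,s)+\tau W_s(v,z_g)-\tau\kappa\max_b\|\xi^h_b+y-\xi^g_b\|_1 .$$
Subtract $W_s(v,z_h)$, divide by $\tau$, and let $\tau\to0$. This yields
$$W_s(v,z_g)-W_s(v,z_h)\le\zeta_h\cdot(z_g-z_h)+\kappa\big(\|z_g-z_h\|_1+6d/\eta\big).$$
Add the same inequality with $h$ and $g$ exchanged. When $|Z_h-Z_g|\le2$, we obtain $Q(Z_h-Z_g)\le16\kappa d/\eta=\gamma$.

*Hypothesis (c).* Let $\ell\ge\gamma\ge\kappa$, and let $\mathcal B$ be the event $|\Delta|>\ell$. For an early coordinate $k$, let $\mathcal A$ be the event $|\Delta z_k|>\ell$, which is determined by $i$. For a late coordinate, let $\mathcal A$ be the event $|\mathbb E[\Delta\zeta_k\mid b]|>2\ell$, which is determined by $b$. In both cases $\mathcal A\subseteq\mathcal B$. Claim 3.5, together with $\mathbb E[\Delta z\mid b]=0$, gives
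$$\mathbb E[\Delta z_k\Delta\zeta_k1_{\mathcal A}]=\mathbb E[\Delta z_k\mu_k1_{\mathcal A}]\le\ell\,\mathbb E[|\Delta z_k|1_{\mathcal A}].$$
Outside $\mathcal A$, one of $|\Delta z_k|$ and $|\Delta\zeta_k|$ is at most $3\ell$. Summing over $k$ gives $\mathbb E[Q(\Delta)1_{\mathcal B}]\le3\ell\,\mathbb E[\|\Delta\|_11_{\mathcal B}]$. This implies (c), since $\|\Delta\|_1\le\sqrt{2d}\,|\Delta|$. □

**Claim 3.7.** *$W_0(v_0,z_0)\ge U_C(v_0,z_0)-(d+4)\eta$.*

PROOF. The function $s\mapsto W_s(v_0,z_0)$ is Lipschitz on $[0,\infty)$, with constant $rd\kappa^2/2$. Where it is differentiable, it is touched from below by $G_{\rm root}(0,\cdot)$, so by (6) its derivative is $\frac12\mathbb E\sum|\mu|^2$. By Claim 3.5(iv), Claim 3.6, and Lemma 3.3, this is at most $\frac12\min\{\Lambda,\ c_0d\omega\Lambda/s\}$. Integration gives
$$W_{s_1}(v_0,z_0)-W_0(v_0,z_0)\le\tfrac12\Lambda s_0+\tfrac12c_0d\omega\Lambda\ln(s_1/s_0)\le\eta .$$

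At $s=s_1$, use plans with labels in $C$ and centers $\xi_b=z$. By (3), the expected tax in a round is at most $(\mathbb E_b|z'|^2-|z|^2)/(2s_1)$. These terms telescope to at most $d/(2s_1)\le\eta$, whatever player 2 does. Replacing $f_e$ by $F_e$ costs at most $(d+1)\eta$, and the smooth minimum costs at most $\eta$. Hence $W_{s_1}(v_0,z_0)\ge U_C(v_0,z_0)-(d+3)\eta$. □

We now use the tax to pay for rounding. Let $\hat U$ be the untaxed value with terminal payoffs $\hat f_e$ and labels on the unbounded lattice of mesh $\delta$.

To *round* a number $c$, replace it by $\delta\lfloor c/\delta+\upsilon\rfloor$, where $\upsilon$ is uniform on $[0,1)$. This is unbiased and has variance at most $\delta|c|$. When rounding a plan, we append $\upsilon$ to the message. Only finitely many intervals of $\upsilon$ need to be distinguished, and early coordinates still depend only on the message.

**Claim 3.8.** *For every $z$ and every lattice point $\hat z$,*
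$$\hat U(v,\hat z)\ge W_0(v,z)-2\eta-(d/\eta)|z-\hat z|^2 .$$

PROOF. At endings, use $2\|z-\hat z\|_1\le\eta+(d/\eta)|z-\hat z|^2$. Given a plan at $z$, form a plan at $\hat z$ by adding the rounded increment $z'-z$ to $\hat z$. Then
$$\mathbb E_b|z'-\hat z'|^2\le|z-\hat z|^2+\delta\,\mathbb E_b\|z'-z\|_1 .$$
By the triangle and Jensen inequalities, the tax $\kappa\mathbb E_b\|z'-\xi_b\|_1$ is at least $(\kappa/2)\mathbb E_b\|z'-z\|_1$. Since $d\delta/\eta\le\kappa/2$, the claim follows by backward induction. □

**Claim 3.9.** *For every lattice point $z$ and every $\hat z\in C_\delta$,*
$$U_{C_\delta}(v,\hat z)\ge\hat U(v,z)-\|z-\hat z\|_1+2\,\mathrm{dist}(z).$$

PROOF. At endings this follows from the definition of $\hat f_e$. For the inductive step, fix a lattice plan at $z$, an action $b$, and one coordinate. Let $X$ be that coordinate of $z'$, with mean $x$, and let $\hat x$ be that coordinate of $\hat z$. It suffices to construct a grid-valued $\hat X\in[0,1]$ with mean $\hat x$ and
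$$\mathbb E|X-\hat X|-2\,\mathbb E\,\mathrm{dist}(X)\le|x-\hat x|-2\,\mathrm{dist}(x). \tag{8}$$

Put $p=\mathbb E(X-1)_+$ and $p'=\mathbb E(-X)_+$, and let $c=x-p+p'$ be the mean of $[X]$. Contract $[X]$ affinely toward $0$ or toward $1$ until its mean is $\hat x$, and round the result. This gives an $\hat X$ that always lies on the same side of the grid point $[X]$. Hence $\mathbb E|X-\hat X|\le p+p'+|\hat x-c|$, and (8) reduces to
$$|\hat x-c|\le|x-\hat x|-2\,\mathrm{dist}(x)+p+p'.$$
For $x\in[0,1]$ this is the triangle inequality. For $x>1$ the right side is $(1-c)+(1-\hat x)+2p'$. For $x<0$ it is $c+\hat x+2p$. So the inequality holds in all cases. For an early coordinate the construction is the same for every $b$, so the result is a plan. □

To finish, choose $\tilde z\in C_\delta$ within $\delta$ of $z_0$ in each coordinate. Since $d\delta\le\eta$, Claims 3.9, 3.8, and 3.7 give, in turn,
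$$\begin{aligned}U_{C_\delta}(v_0,\hat z)&\ge\hat U(v_0,\tilde z)-\|z_0-\hat z\|_1-\eta\\&\ge W_0(v_0,z_0)-\|z_0-\hat z\|_1-4\eta\\&\ge U_C(v_0,z_0)-\|z_0-\hat z\|_1-(d+8)\eta .\end{aligned}$$
As $(d+8)\eta\le\epsilon$, Theorem 3.2 is proved. □

## 4. TABLESOLVE: AN ALGORITHM FOR COMPUTING THE TABLES

We describe the algorithm for player 1. For player 2, exchange the roles and replace $u$ by $1-u$.

In phase $k$, a label is a pair $z=(x,w)$. It has an early coordinate $x_\theta$ for each sequence $\theta$ of player 1's first $k$ signals, which records the relative likelihood of her past play. It has a late coordinate $w_\phi$ for each sequence $\phi$ of player 2's first $k$ signals, which records the weighted payoff she undertakes to obtain against $\phi$. We may take $d=2n$. At an ending in phase $k$, define
$$g_{e,\phi}(x)=\sum_{\bar\theta}\ \sum_{\bar\phi\text{ extending }\phi}\pi(\bar\theta,\bar\phi)\,x_{\bar\theta|k}\,u(e,\bar\theta,\bar\phi),\qquad f_e(x,w)=-\sum_\phi\big(w_\phi-g_{e,\phi}(x)\big)_+,$$
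where $\bar\theta|k$ is the prefix of length $k$. The function $f_e$ maps $C$ to $[-d,0]$ and is 1-Lipschitz for $\|\cdot\|_1$.

A label $(x',w')$ of phase $k+1$ *refines* a label $(x,w)$ of phase $k$ if $x'_{\theta\theta'}=x_\theta$ and $\sum_{\phi'}w'_{\phi\phi'}=w_\phi$ for all $\theta,\theta',\phi$.

**Algorithm 1.** *TableSolve*$(\Gamma,\delta)$, where $1/\delta$ is a multiple of $n$.

1. For every ending $e$ and grid label $z$, set $U(e,z)=f_e(z)$.
2. For $t$ from $r$ down to $1$, and for each $v\in V_t$:
   - (a) For each grid label $z$, find a plan with grid labels that maximizes $\min_b\mathbb E_bU(v',z')$. Store the plan, and call its value $U(v,z)$. If a deal precedes $v'$, use $U^-(v',z')$ in place of $U(v',z')$.
   - (b) If $t>1$ and a deal precedes round $t$, let $U^-(v,z)$ be the maximum of $U(v,z')$ over grid refinements $z'$ of $z$. Store a maximizer.
3. Set every $x_\theta=1/n$. Choose a grid vector $w$ maximizing $\underline{\mathrm{val}}=n\big(\sum_\phi w_\phi+nU(v_1,x,w)\big)$.

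The resulting strategy starts at the label chosen in step 3. With signals $\theta$ and label $(x,w)$, the player draws message $i$ with probability $\alpha_ix_{i,\theta}/x_\theta$, or with probability $\alpha_i$ if $x_\theta=0$. She plays $a_i$ and moves to the label $z_{i,b,v'}$. At a deal she applies the stored refinement. She can equally well draw the action first and draw the message conditional on it during the update. So the labels are entries in the sense of Definition 2.2.

**Theorem 4.1.** *Let $\Gamma$ be a position game of width at most $m$, and let $\epsilon\in(0,1/2)$. For a mesh $\delta$ depending only on $m$, $n$ and $\epsilon$, TableSolve produces an $\epsilon$-optimal strategy with $M\le2^{m(n/\epsilon)^{O(1)}}$ entries. If the data are rational, and $\pi$ and each round with its endings have description length at most $L$, it can be implemented in time $r\cdot\mathrm{poly}(M,L,\log r)$.*

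PROOF. Put $\epsilon'=\epsilon/(12n^4)$. Take $\delta$ small enough for Theorem 3.2 with accuracy $\epsilon'$, and with $d\delta\le\epsilon'$. There are at most $M=(1+1/\delta)^d$ labels in each phase, which gives the stated bound.

*Step 1: the strategy guarantees $\underline{\mathrm{val}}$.* Let player 2 see the messages and labels, which can only help him. In phase $k$, let $R_\phi(v,z)$ be the minimum, over his continuation strategies, of
$$\sum_{\bar\theta}\ \sum_{\bar\phi\text{ extending }\phi}\pi(\bar\theta,\bar\phi)\,x_{\bar\theta|k}\ \mathbb E[u\mid\bar\theta,\bar\phi,v,z].$$
Since $x_\theta\Pr(i\mid\theta)=\alpha_ix_{i,\theta}$, we have
$$R_\phi=g_{e,\phi}(x)\ \text{ at endings},\qquad R_\phi=\min_b\mathbb E_bR'_\phi\ \text{ at moves},\qquad R_\phi=\sum_{\phi'}R'_{\phi\phi'}\ \text{ at deals}, \tag{9}$$
where $R'$ is the value after the move or deal. Note that $U\le0$. Backward induction using (9) gives
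$$R_\phi(v,z)\ge w_\phi+\Big(\prod_{j>k}|\Phi^j|\Big)U(v,z).$$
At the root, the guaranteed payoff is $n\sum_\phi R_\phi\ge\underline{\mathrm{val}}$.

*Step 2: an optimal strategy defines exact labels.* Fix an optimal behavior strategy. For a public history $h$, let $p_\theta(h)$ be the product of its action probabilities along $h$ given $\theta$. Let $\bar p(h)$ be the uniform average of these products over complete signal sequences. When $\bar p(h)>0$, put
$$x_\theta(h)=\frac{p_\theta(h)}{n\,\bar p(h)}\in[0,1].$$
Use the actions as messages, with probabilities $\bar p(ha)/\bar p(h)$, omitting those of probability zero. Then $x$ has the required mean, and it is copied at deals. Define $R_\phi(h)\in[0,1]$ as in Step 1, but for this strategy. It satisfies (9), and $n\sum_\phi R_\phi=\mathrm{val}$ at the root.

Call $(x(h),w)$ *exact* at the last position or ending of $h$ if $0\le w\le R(h)$. Exact labels at endings have $f_e=0$. From an exact label, the choice $w'_\phi=R'_\phi\,w_\phi/\mathbb E_bR'_\phi$, with $0/0=0$, gives a plan all of whose new labels are exact. The same scaling gives an exact refinement at a deal.

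*Step 3: grid labels track exact labels.* Let $D(v,z)$ be the $\ell_1$ distance from $z$ to the exact labels at $v$, capped at $d$. Let $D^-$ be the corresponding distance just before a deal. Put $n_k=\prod_{j>k}|\Theta^j|$. We show, by backward induction on $k$, that grid labels in phase $k$ satisfy
$$U(v,z)\ge-n_k\big(D(v,z)+2(S-k+1)\epsilon'\big). \tag{10}$$

Consider a grid label $z$ just before deal $k+1$. We claim that it has a grid refinement $z'$ with
$$D(v,z')\le|\Theta^{k+1}|\,D^-(v,z)+d\delta .$$
This is trivial if $D^-(v,z)=d$. Otherwise, take a nearest exact label and an exact refinement of it. Increase or decrease each block of its $w$-coordinates to the sum prescribed by $z$, and round to adjacent grid points while preserving that sum. Copying $x$ multiplies its error by $|\Theta^{k+1}|$, which proves the claim.

Now regard phase $k$ as a label game whose endings include the positions just before deal $k+1$. Give it the terminal payoffs $-D$ and $-D^-$. By Step 2, its value $U_C$ is zero at exact labels. By Theorem 3.2, its grid value is at least $-D(v,z)-\epsilon'$.

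The terminal payoffs actually used by the algorithm are at least $n_k$ times these, minus $n_k(2(S-k)+1)\epsilon'$. At true endings this holds because $f_e\ge-D$. At the deal it holds by the claim and the inductive hypothesis. The recursion is monotone and commutes with positive affine maps, so (10) follows.

Finally, round the root vector $R$ down to the grid and use it in step 3 of the algorithm. By (10),
$$\underline{\mathrm{val}}\ge\mathrm{val}-n\epsilon'-n^3(2S+1)\epsilon'\ge\mathrm{val}-\epsilon/2 .$$

*Step 4: running time.* Step 2(a) of the algorithm is a linear program. Its variables are a distribution $\alpha(a,x')$ and nonnegative numbers $y(a,x',b,v',w')$, subject to
$$\sum_{w'}y(a,x',b,v',w')=\alpha(a,x')P(v'\mid v,a,b).$$
For each $b$, the mean constraint and the expected value are linear in $y$. Every plan gives a feasible solution. Conversely, a feasible solution gives a plan, by drawing $w'$ independently for each $(b,v')$ as part of the message. In play, only the draw for the realized $(b,v')$ is needed.

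There are at most $rmM$ such programs. Round each computed value down to a multiple of $1/\lceil2n^2r/\epsilon\rceil$. This keeps their sizes polynomial in $M$, $L$ and $\log r$. It preserves Step 1 and lowers $\underline{\mathrm{val}}$ by at most $\epsilon/2$. □

Step 1 holds for every mesh. Running the algorithm for both players on a coarse grid therefore gives certified bounds on the value, and the grid can be refined until the bounds are close enough.

### 4.1 Games with stage payoffs

**Corollary 4.2.** *Consider a finite-horizon zero-sum stochastic game with $m$ observed states, finite sets of observed actions, and at most $n$ fixed private types per player. Types may be correlated, and they affect the stage payoffs $g_t\in[0,1]$ but not the transitions. The total payoff is $\sum_t\lambda_tg_t$, where $\lambda_t\ge0$ and $\sum_t\lambda_t=1$. Then each player has an $\epsilon$-optimal strategy with a clock and $m(n/\epsilon)^{O(1)}$ bits of memory. The bound is independent of the horizon and the weights, and the transitions and payoffs may vary with $t$.*

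PROOF. End the game in round $t$ with conditional probability $\lambda_t/\sum_{j\ge t}\lambda_j$, and pay $g_t$. This gives a position game of width at most $m$ with the same expected payoffs. □

## 5. NONTRIVIALITY OF REDUCING THE TABLE SIZE

**Theorem 5.1.** *There is a constant $\epsilon_0>0$ such that, for all sufficiently large $n$ and $m$:*

(a) *in some position game of width 2 with at most $n$ signals, every $\epsilon_0$-optimal strategy of player 2 has $2^{\Omega(n)}$ entries;*

(b) *in some position game of width at most $m$ with two signals, every $\epsilon_0$-optimal strategy of player 2 has $2^{\Omega(\sqrt m)}$ entries.*

*In both games there is a single deal, and only player 1 receives information.*

### 5.1 Many signals

Let $k=\lfloor n/2\rfloor$. Player 1 receives a uniform pair $(j,c)\in\{1,\dots,k\}\times\{0,1\}$. After an opening chance move, there are two passes of $k$ rounds.

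In round $i$ of the first pass, the position shows a fresh random bit $c_i$. Player 1 may stop, and she then wins if her signal is $(i,c_i)$. In round $i$ of the second pass, player 2 names a bit $c'_i$. Player 1 may simultaneously stop, and she then wins if her signal is $(i,c'_i)$. A win pays 1, and everything else pays 0.

Naming $c'_i=c_i$ holds player 1 to $1/2$. Now fix a strategy with $M$ entries, and let $p$ be the average over $i$ of $\Pr(c'_i\ne c_i)$ when player 1 never stops. She can stop in round $j$ of the first pass if $c_j=c$, and in round $j$ of the second pass otherwise. This earns $(1+p)/2$, so $1/8$-optimality requires $p\le1/4$.

The bits $c'_i$ depend on the bits $c_i$ only through the entry held between the passes. Fano's inequality gives $\log_2M\ge k(1-h_2(1/4))$, where $h_2$ is the binary entropy. This proves (a). □

### 5.2 Two signals

We use the following theorem on the *coin problem* [Braverman et al. 2020]. There is a constant $c_1>0$ such that, for large $\nu$, every one-pass algorithm with at most $\nu^{c_1}$ memory states errs with probability at least $c_1$ in computing the majority of $\nu$ independent fair signs. The transitions may be randomized and may depend on time.

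By the central limit theorem and Chebyshev's inequality, such an algorithm also has mean squared error $\Omega(\nu)$ in estimating the sum of the signs. We construct a market in which player 2 must estimate such a sum.

*The market.* The parameters are a large integer $N$, a constant $\tau\le1/4$, and a step $\ell$ with $1/\ell$ an integer. Put $\sigma^2=N\ell^2$. Player 1 knows a fair sign $\theta$. Each position contains a *ledger* $(X,Y)\in\mathbb Z^2$, initially zero. In every round, player 2 names a guess $g\in\ell\mathbb Z\cap[-1,1]$. If the game ends in that round, the payoff is
$$\ell(2\theta X-Y/\tau)+g^2/2-\theta g .$$

In a *trade*, player 1 chooses $a=\pm1$, and player 2 simultaneously chooses $q=\pm1$. With probability $1/(N+1)$, the trade is void and the game ends. Otherwise the trade is *completed*, and chance does one of three things:

- with probability $1/2$, it adds $a$ to $X$;
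- with probability $\tau$, it adds $aq$ to $Y$;
- with the remaining probability, it records nothing.

In all other rounds the play waits, has its ledger rounded without bias, or is *forced* to end. The expected number of completed trades is at most $N$. Write $I=\ell\sum_ta_t$, summing over completed trades. The ledger is unbiased, so under any strategies the expected payoff is
$$\mathbb E\Big[\theta(I-g)+g^2/2-\ell\sum_ta_tq_t\Big]. \tag{11}$$

*A narrow schedule.* Let $k$ be large and $K=\lceil\sqrt k\rceil$. A position consists of the round, a level $j\in\{0,\dots,k\}$, and a ledger $x\in2^j\mathbb Z^2$. We define blocks of rounds recursively. Any position not mentioned in a round waits.

The block $\mathrm{Run}(0,x)$ is one round, with a trade at $(0,x)$. For $j\ge1$, the block $\mathrm{Run}(j,x)$ is as follows.

1. Move $(j,x)$ to $(j-1,x)$.
2. Make $N^2$ sweeps. Each sweep performs $\mathrm{Run}(j-1,y)$ in turn for all $y\in2^{j-1}\mathbb Z^2$ with $\|y-x\|_\infty<K2^j$.
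3. At $(j-1,y)$, force an ending if $\|y-x\|_\infty<K2^j$. Otherwise round $y$ without bias to a neighboring point of $2^j\mathbb Z^2$, and return to level $j$.

The game is $\mathrm{Run}(k,0)$, started at $(k,0)$ and followed by a forced ending. By induction, a level-$j$ block moves the ledger by at most $4K2^j$ in each coordinate. In any round, at most one block per level is in progress. So $O(K^2)$ positions are reachable at each level, and the width is $O(k^2)$.

*The value is at most $\sigma^2/2$.* Let $\bar I$ be the current $I$ clipped to $[-1,1]$. Player 2 can play $q$ with mean $\bar I$ and guess $g=\bar I$. Put $\mathcal H(I)=I\bar I-\bar I^2/2$. Then
$$\theta(I-\bar I)+\bar I^2/2\le\mathcal H(I),\qquad \mathcal H(I+\ell a)-\mathcal H(I)\le\ell a\bar I+\ell^2/2 .$$
Hence (11) is at most $N\ell^2/2$.

*A strategy for player 1.* Let $p$ equal $I$ until it first reaches $\pm1$, and freeze it there. Before it freezes, player 1 chooses $a$ with probability
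$$\frac{1+\theta(p+\ell a)}{2(1+\theta p)}.$$
Afterwards she chooses uniformly. By Bayes' rule, $p$ is the conditional mean of $\theta$. Averaged over $\theta$, each $a_t$ is a fair sign independent of the past and of $q_t$. Thus (11) equals
$$\mathbb E[p(I-g)+g^2/2]\ \ge\ \tfrac12\mathbb EI^2+\tfrac14\mathbb E(g-I)^2-\mathbb E(p-I)^2 .$$
Let $\varphi$ be the probability of a forced ending. Random termination is memoryless, so $\mathbb EI^2=\sigma^2(1-\varphi)$. For the same reason, $\mathbb E(p-I)^2\le\sigma^2\Pr(p\text{ freezes})\le\sigma^2\,\mathbb Ep^2\le\sigma^4$. Her payoff therefore exceeds the value by at least
$$\tfrac14\mathbb E(g-I)^2-\sigma^4-\varphi\sigma^2/2. \tag{12}$$

*Forced endings are rare.* Under this strategy the ledger is a martingale. Let $\mathcal V$ be its total variance. Trades contribute at most $N$. Each rounding to level $j$ contributes at most $4^j/2$, and it follows a displacement of at least $K2^j$ within its block. The level-$j$ blocks are disjoint, so the expected number of these roundings is at most $\mathcal V/(K^24^j)$. Thus $\mathcal V\le N+k\mathcal V/(2K^2)$, and $\mathcal V\le2N$.

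It follows that the final forced ending has probability at most $2N/(K^24^k)$. Any other forced ending requires a completed trade in each of $N^2$ sweeps. By Markov's inequality,
$$\varphi\le\frac{2N}{K^24^k}+\frac1N. \tag{13}$$

*A small table cannot estimate $I$.* Write $I=I_X+I_Y+I_0$, according to whether a trade was recorded in $X$, in $Y$, or not at all. Then $\mathbb EI_Y^2\le\tau\sigma^2$.

Each recorded sign, whether $a$ or $aq$, is fair and independent of the past and of player 2's action. Condition on all recorded signs and all chance moves of the position graph. This fixes the positions and $I_X$, and it leaves the unrecorded signs independent and fair. A strategy with $M$ entries becomes an $M$-state one-pass algorithm on those signs, with $g-I_X$ as its estimate of $I_0$.

Without forced endings, the number of unrecorded signs is geometric with mean at least $N/4$. So if $\varphi\le1/4$ and $N$ is large, there are at least $N/10$ of them with probability at least $1/4$. If also $M\le(N/10)^{c_1}$, the coin theorem gives $\mathbb E(g-I_X-I_0)^2\ge c\sigma^2$, for an absolute constant $c\in(0,1)$. Hence
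$$\mathbb E(g-I)^2\ge(c/2-\tau)\sigma^2 .$$

Choose $\tau=c/4$ and $N=\lfloor cK^24^k/128\rfloor$, and choose $\ell$ so that $c/128\le\sigma^2\le c/64$. For large $k$, (13) gives $\varphi\le c/32$. Then (12) is at least $c\sigma^2/32$, a positive constant. Since $\ell K2^k=O(1)$, all payoffs are bounded by a constant and can be rescaled to $[0,1]$.

Thus, for a small enough constant $\epsilon_0$, every $\epsilon_0$-optimal strategy has more than $(N/10)^{c_1}=2^{\Omega(k)}$ entries. The width is $O(k^2)$, which proves (b). □

## 6. RELATED RESEARCH

Gilpin and Sandholm [2007] abstract signals without loss, for any number of players, and raise the subject of transpositions. Imperfect-recall abstractions have error bounds in terms of how similar the merged information sets are [Lanctot et al. 2012; Kroer and Sandholm 2016]. Those results evaluate a given abstraction. They do not show that a small accurate one exists.

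Our labels are not new. Likelihood martingales come from Aumann and Maschler [1995], and vector guarantees from Blackwell [1956] and the dual game of De Meyer [1996]. In computer poker they appear as a player's range and the opponent's counterfactual values [Burch et al. 2014; Moravčík et al. 2017]. General guarantees for approximating value functions on beliefs, such as those of Horák et al. [2023], deteriorate as the effective horizon grows.

The closest work is by Ziliotto [2021]. He approximates beliefs on a finite triangulation, uniformly in the discount factor, for games with fixed rules and *one* non-absorbing state. He reduces the problem to finding near-optimal strategies whose beliefs have bounded total variation, and Claim 3.8 follows that idea. The tax argument and Lemma 3.3 supply the missing control for any number of positions and for rules that change in every round. They also control the payoff guarantees, which is what turns an approximation of the value into a finite table that can be played when both sides have private information. To our knowledge, no length-independent bound was previously known in this generality.

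Bose et al. [2024] study the complexity of finding good strategies within a given memory bound. Hansen et al. [2025] show that finite public memory does not suffice when one strategy must be good for all long horizons at once. That is consistent with our theorem, because our strategies depend on the horizon although their number of entries does not.

The idea that a narrow graph cannot accumulate many weak signals comes from the coin problem [Brody and Verbin 2010; Braverman et al. 2020]. The market in Section 5.2 is adapted from models of insider trading [Kyle 1985; De Meyer and Moussa Saley 2003].

## 7. CONCLUSIONS AND DISCUSSION

In two-player zero-sum games with observable actions, bounded payoffs, and signals dealt independently of the actions, the length of the game does not determine how much history a player must remember. For additive error $\epsilon$, $m\cdot\mathrm{poly}(n/\epsilon)$ bits suffice. For a small constant $\epsilon$, polynomial dependence on each of $m$ and $n$ is necessary. With these parameters fixed, the tables can be computed in time nearly linear in the number of rounds.

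The result is approximate, and the worst-case mesh is far too fine for direct use. In practice one would rely on the certificates that *TableSolve* provides on coarser grids. Two questions remain open. The first is where between $\sqrt m$ and $m$ the required number of bits lies. The second is whether approximate equilibria of general-sum games also admit tables whose size is independent of the number of rounds.
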